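\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bp}{\mathbf p}
\newcommand{\cJ}{\mathcal J}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\counterwithin{algorithm}{section}

\title{ON THE ARITHMETIC COMPLEXITY OF DOUBLY STOCHASTIC PRIMAL-DUAL METHODS: A DIMENSION-FREE RATE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bilinear saddle-point problems in which the primal and the dual term are both sums of arbitrary univariate convex functions. Linear programming, the Lasso and the support vector machine are of this form. For a dense coupling matrix $A$ with $N$ rows and columns in total, the known $\mathcal O(1/\varepsilon)$ operation counts multiply $1/\varepsilon$ by a power of $N$. We show that sampling on both sides removes this factor. A multilevel doubly stochastic proximal point method reaches a restricted primal--dual gap $\varepsilon$ in
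\[
\bigl(N^2+\|A\|_{1/2}\,D_xD_y/\varepsilon\bigr)^{1+o(1)}
\]
arithmetic operations, where $\|A\|_{1/2}$ is the Schatten-$1/2$ quasi-norm and $D_x,D_y$ are the radii in the gap. The coefficient of $1/\varepsilon$ never exceeds that of stochastic PDHG or of row--column variance reduction, and it can be smaller by a factor of nearly $N^{3/2}$. Under quadratic growth of the smoothed gap we obtain linear convergence with the same dependence on $A$, without assuming that the iterates stay bounded. To our knowledge, such a running time was previously available only for linear systems and least squares.
\end{abstract}

\section{Introduction}

The primal--dual hybrid gradient (PDHG) method \cite{cp} underlies a growing family of solvers for large linear and convex programs \cite{pdlp}. It needs no factorization, but it reads the whole constraint matrix at every iteration. Stochastic PDHG (SPDHG) and its relatives \cite{spdhg,acw} read one row at a time. On a dense matrix they still update a full primal vector at each step.

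Xiao and Liu \cite{xl} recently proposed a doubly stochastic PDHG method (DSPDHG), which samples primal and dual blocks, for problems where a full update on either side is too expensive. They proved an $\mathcal O(1/K)$ ergodic rate, and linear convergence of a restarted scheme whose iterates are assumed to remain in a compact set. Their guarantee does not yet show a saving in total work. In their notation $\|A\|\le\Lambda_{r,s}/\sqrt{pq}$, so the admissible steps are no longer than those of PDHG, and the resulting operation count is no smaller. This leaves open the question behind the method: how much can be gained from separability on \emph{both} sides?

In this paper we show that it removes the dimension from the rate altogether. We study
\begin{equation}\label{eq:primal}
\min_{x\in\R^m}\ \sum_{i=1}^n f_i\bigl((Ax)_i\bigr)+\sum_{j=1}^m g_j(x_j)
\end{equation}
with univariate convex $f_i$ and $g_j$, which may be nonsmooth and extended-valued. Both test problems of \cite{xl} have this form. Write $N=m+n$ and $\|A\|_{1/2}=(\sum_i\sigma_i(A)^{1/2})^2$, where $\sigma_i(A)$ are the singular values. We propose a \emph{multilevel doubly stochastic proximal point} (MDSPP) method. It solves each proximal subproblem recursively, and deeper levels use smaller samples of the primal and dual coordinates.

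The difficulty is that a typical step must cost far less than one product with $A$, and possibly less than $N$ operations. Nonsmooth terms cannot simply be subsampled, because an omitted constraint may be the next one to become active. Three ingredients resolve this. First, every univariate convex function with bounded curvature is uniformly close to a self-concordant one, so a subproblem with a small gap moves few coordinates out of their quadratic range. Second, a problem with gap $\Delta$ splits into about $B$ proximal subproblems, each with gap about $\Delta/B$. Third, the sampling error can be absorbed into a compactly supported convexity-preserving change of the functions, which does not disturb the coordinates that move far.

We obtain the following results.

\paragraph{General convex problems}
Let $\kappa=D_xD_y/\varepsilon$. For each fixed $\gamma>0$, a restricted gap $\varepsilon$ is reached in $\mathcal O((N^2+\|A\|_{1/2}\kappa)^{1+\gamma})$ operations (Theorem~\ref{thm:gap}). The table compares the bounds for a dense matrix with $m\asymp n$, up to logarithms and the exponent $\gamma$.
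\begin{center}
\begin{tabular}{llll}
\toprule
Method & Operations beyond $N^2$ & $\sigma_i=1/i$ & $\sigma_i=1/i^2$\\
\midrule
PDHG \cite{cp}, DSPDHG \cite{xl} (at best) & $N^2\|A\|\,\kappa$ & $N^2\kappa$ & $N^2\kappa$\\
Row or row--column sampling \cite{acw,cjst,am} & $N^{3/2}\|A\|_F\,\kappa$ & $N^{3/2}\kappa$ & $N^{3/2}\kappa$\\
MDSPP & $\|A\|_{1/2}\,\kappa$ & $N\kappa$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{center}
For every matrix, with rows $A_i$, one has $\|A\|_{1/2}\le N\sum_i\|A_i\|\le N^{3/2}\|A\|_F\le N^2\|A\|$. The comparison therefore also covers the importance sampling bounds of \cite{acw}.

\paragraph{Linear convergence under regularity}
If the smoothed gap grows quadratically on one explicit ball, each halving of the distance to the solution set costs $(N^2+\varrho\|A\|_{1/2})^{1+o(1)}$ operations, where $\varrho$ is determined by the growth constants (Theorem~\ref{thm:linear}). The iterates provably stay in that ball with high probability.

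\paragraph{Proximal steps at the cost of a linear system}
Both results follow from Theorem~\ref{thm:resolvent}. It computes a proximal point step with parameter $\mu$, to high accuracy, in $W^{1+o(1)}$ operations, where $W=N^2+\|A\|_{1/2}/\mu$. Only $NW^{o(1)}$ of them are scalar proximal evaluations, and fast matrix multiplication is not used.

\smallskip
\textbf{Related work.}
The closest result is that of Derezi\'nski and Sidford \cite{ds}, who obtained the Schatten-$1/2$ dependence for linear systems and regression. They can also discard spectral outliers by fast matrix multiplication, which we do not attempt. We use their recursive preconditioning inside Lemma~\ref{lem:bands}. It relies on the Woodbury identity and does not apply to \eqref{eq:primal} itself. Low-rank models have been used to speed up the linear solves in ADMM \cite{nys} and to reduce the number of matrix--vector products in games \cite{kos}, but each iteration there still reads all of $A$. Earlier doubly stochastic methods \cite{yly} and restarted variance-reduced methods \cite{ly} have dimension factors in their rates. So do the entrywise methods of \cite{cjst20}, which can be faster on sparse matrices.

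Interior-point methods solve linear programs in matrix multiplication time \cite{cls,lpmm}, and are preferable when $\|A\|_{1/2}\kappa$ exceeds that cost. From the methods for tall programs \cite{blss,bllsssw} we borrow lazy updates of local scales and sketch-based sampling of the coordinates that move. Sampling from the difference to a reference point goes back to \cite{cjst}. A nearly linear number of oracle calls was obtained in \cite{dong}, with polynomial additional work.

Section~\ref{sec:prelim} contains the setting and three tools. Section~\ref{sec:alg} describes MDSPP and estimates the effect of one sampling step. The general convex case is treated in section~\ref{sec:convex}, and linear convergence in section~\ref{sec:linear}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation and cost model}

The saddle function of \eqref{eq:primal} is $\Phi(x,y)=\sum_jg_j(x_j)+\langle Ax,y\rangle-\sum_if_i^*(y_i)$. For $z=(x,y)\in\R^N$ put
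\[
\varphi(z)=\sum_jg_j(x_j)+\sum_if_i^*(y_i)=\sum_{i=1}^N\varphi_i(z_i),\qquad
M=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\qquad T=\partial\varphi+M .
\]
The saddle points form the set $\mathcal Z^\star=T^{-1}(0)$. The gap kernel $H(\bar z,z)=\Phi(\bar x,y)-\Phi(x,\bar y)$ satisfies, by convexity,
\begin{equation}\label{eq:H}
H(\bar z,z)\le\langle v,\bar z-z\rangle\qquad\text{for all }v\in T\bar z .
\end{equation}

\begin{assumption}\label{ass:basic}
Each $\varphi_i:\R\to\R\cup\{+\infty\}$ is proper, closed and convex. Given $i$, $\tau>0$ and $s\in\R$, an oracle returns $\prox_{\tau\varphi_i}(s)$ and the value of $\varphi_i$ there. A number $\Sigma\ge\|A\|_{1/2}$ is known.
\end{assumption}

We count operations in exact real arithmetic. An oracle call, an elementary function, a rounding, or a draw from a standard scalar distribution counts as one operation.

Until section~\ref{sec:rate} we fix an integer $L\ge1$ and a number $W\ge N^2+\|A\|_{1/2}$ that is sufficiently large in terms of $L$. We set
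\[
B=W^{1/L},\qquad \lambda_\ell=B^\ell,\qquad d_\ell=B\sqrt{W/B^\ell}.
\]
We write $a\lesssim b$ if $a\le C(\log W)^Cb$ with $C$ depending only on $L$. Any fixed positive power of $B$ thus dominates a hidden factor. Exponents written $O(1)$ are absolute constants, independent of $L$. The split $z=(x,y)$ is not needed again until Theorem~\ref{thm:gap}, and we reuse the letters $x$ and $y$.

\subsection{Spectral bands}

We use the following property of the subsampled randomized Hadamard transform \cite{cnw}. For $r\ge1$ and ambient dimension $d\le W$ there is a random matrix $S$, a \emph{sketch of order $r$}, with $\lesssim r$ rows and $d$ columns. It is applied to a vector in $\lesssim d$ operations, and each fixed $X$ satisfies, with probability at least $1-W^{-5}$,
\begin{equation}\label{eq:sketch}
\|X^\top S^\top SX-X^\top X\|\le\tfrac14\bigl(\|X\|^2+\|X\|_F^2/r\bigr).
\end{equation}
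(If $r\ge d$, take $S=I$.) Since $\sum_i\sigma_i^2/(\sigma_i^2+\tau^2)\le\sum_i\sqrt{\sigma_i/\tau}$, applying \eqref{eq:sketch} to $X(X^\top X+\tau^2I)^{-1/2}$ gives
\begin{equation}\label{eq:ridge}
\tfrac12(X^\top X+\tau^2I)\preceq X^\top S^\top SX+\tau^2I\preceq\tfrac32(X^\top X+\tau^2I)
\qquad\text{if }r\ge\sqrt{\|X\|_{1/2}/\tau}.
\end{equation}
Applying it to each left singular vector of $X$, and using that $\|\cdot\|_{1/2}^{1/2}$ is subadditive \cite{mc}, gives $\|SX\|_{1/2}\le2\|X\|_{1/2}$.

\begin{lemma}\label{lem:bands}
In $\lesssim W$ operations one can construct, with probability at least $1-1/W$, skew-symmetric matrices $K_\ell=Z_\ell C_\ell Z_\ell^\top$, $0\le\ell\le L$, such that $M=\sum_\ell K_\ell$ and $\|K_\ell\|\lesssim\lambda_\ell$. The matrices $Z_\ell,\dots,Z_L$ are stored explicitly and have at most $d_\ell$ columns in total. A product with $C_\ell$ costs $B^{O(1)}d_\ell^2$ operations.
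\end{lemma}

\begin{proof}
We condition on the success of all sketches below. Call a symmetric matrix $P$ an approximate inverse of $\Gamma\succ0$ if $(1-W^{-5})\Gamma^{-1}\preceq P\preceq(1+W^{-5})\Gamma^{-1}$. Given a symmetric preconditioner with relative condition number at most $k$, a fixed number $\lesssim\sqrt k$ of Chebyshev steps defines such a matrix.

The first step follows \cite{ds}. Let $\tau\in\{\lambda_0,\dots,\lambda_L\}$, let both dimensions of $X$ be $\lesssim\sqrt{W/\tau}$, and let $\|X\|_{1/2}\lesssim W$. We claim that an approximate inverse of $X^\top X+\tau^2I$ can be applied in $\lesssim BW/\tau$ operations. For $\tau=\lambda_L=W$ the condition number is $\lesssim1$ and the claim is clear. Otherwise put $\bar\tau=B\tau$, $X_1=S_1X$ and $X_2=S_2X_1^\top$, with sketches of order $\lesssim\sqrt{W/\bar\tau}$ for which \eqref{eq:ridge} holds at $\bar\tau$. By induction, $X_2^\top X_2+\bar\tau^2I$ has an approximate inverse of cost $\lesssim W/\tau$. By \eqref{eq:ridge}, so does $X_1X_1^\top+\bar\tau^2I$. Insert the latter into
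\[
(X_1^\top X_1+\bar\tau^2I)^{-1}=\bar\tau^{-2}\bigl(I-X_1^\top(X_1X_1^\top+\bar\tau^2I)^{-1}X_1\bigr).
\]
The error has norm at most $W^{-5}$ and $\|X_1\|\lesssim W$, so the result is within a factor $2$ of the left side. It therefore preconditions $X^\top X+\tau^2I$ with relative condition number $O(B^2)$, and the claim follows.

Now fix $1\le\ell\le L$, $\tau=\lambda_{\ell-1}$ and $r=\sqrt{W/\tau}$. Let $Y=AS^\top$ with $S$ of order $r$. Let $X=\bar SY$, where the order of $\bar S$ is the larger of $r$ and the number of columns of $Y$. As in two-sided low-rank sketching \cite{cw}, define
\[
A_\ell=YPX^\top(\bar SA),
\]
with $P$ the approximate inverse of $X^\top X+\tau^2I$. To bound $A-A_\ell$, put $\Xi=Y^\top(YY^\top+\tau^2I)^{-1}A$ and $R=A-Y\Xi$. By \eqref{eq:ridge},
\[
R^\top R+\tau^2\Xi^\top\Xi=\tau^2A^\top(YY^\top+\tau^2I)^{-1}A\preceq2\tau^2A^\top(AA^\top+\tau^2I)^{-1}A .
\]
Hence $\|\Xi\|^2\le2$, $\|R\|^2\le2\tau^2$ and $\|R\|_F^2\le2\tau^2r$. Then \eqref{eq:sketch} gives $\|\bar SR\|^2\le3\tau^2$. Applied to an orthonormal basis of the range of $Y$, it gives $Y^\top Y\preceq2X^\top X$. If $P$ is the exact inverse, then
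\[
A-A_\ell=R+\tau^2YP\Xi-YPX^\top\bar SR,\qquad \|YP\|\le\frac1{\sqrt2\,\tau},\qquad\|YPX^\top\|\le\sqrt2,
\]
so $\|A-A_\ell\|\le5\tau$. The approximate inverse adds at most $\sqrt2W^{-5}\|\bar SA\|\le\tau$.

Set $A_0=A$ and $A_{L+1}=0$. Form $M_\ell$ from $A_\ell$ as $M$ is formed from $A$, and let $K_\ell=M_\ell-M_{\ell+1}$. For $\ell\ge1$, the matrix $Z_\ell$ collects the columns of the factors $Y$ and $(\bar SA)^\top$ of $A_\ell$ and $A_{\ell+1}$, padded with zeros. For $\ell=0$ take $Z_0=I$ and $C_0=K_0$.
\end{proof}

We call $K_\ell$ the $\ell$th \emph{band}, and we keep the notation $M_\ell=\sum_{k\ge\ell}K_k$.

\subsection{Self-concordant approximation}

A univariate function with positive second derivative is self-concordant when $(h'')^{-1/2}$ is $1$-Lipschitz. This can be arranged at a logarithmic additive cost.

\begin{lemma}\label{lem:smooth}
Let $h:\R\to\R$ have a Lipschitz derivative, with $1\le h''\le W^{O(1)}$ almost everywhere. There is a $C^2$ function $\bar h$ such that $|\bar h-h|\lesssim1$, $1\le\bar h''\le W^{O(1)}$, and $(\bar h'')^{-1/2}$ is $1$-Lipschitz. Evaluating $\bar h'$ or $\bar h''$ takes $\lesssim1$ operations and evaluations of $h$ and $h'$.
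\end{lemma}

\begin{proof}
Let $f=h''-1$. Consider the dyadic intervals $I$ of lengths $1,\frac12,\dots,2^{-j_*}$, where $j_*=O(\log W)$ satisfies $4^{j_*}\ge\|f\|_\infty$. Put $m_I=\int_If$ and define, from long intervals to short ones,
\[
\vartheta_I=\min\Bigl\{1-\sum_{I'\supsetneq I}\vartheta_{I'},\ \frac1{|I|m_I}\Bigr\}.
\]
The shortest intervals have $|I|m_I\le1$, so $f=\sum_I\vartheta_If\mathbf 1_I$. Replace each nonzero summand by the symmetric triangular density $t_I$ of half-width $4|I|$ with the same mass and barycenter. The difference $t_I-\vartheta_If\mathbf 1_I$ has a second antiderivative $e_I$ that vanishes outside the support of $t_I$. Since the mass is at most $1/|I|$, we have $|e_I|\le8$.

Set $\bar h=h+\sum_Ie_I$, so that $\bar h''=1+\sum_It_I$. Each point lies in $O(1)$ supports of each length. This gives the bounds on $|\bar h-h|$ and $\bar h''$. It also gives the cost, because masses and barycenters are determined by $h$ and $h'$ at the endpoints.

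Suppose $t_I\ne0$ and $I$ has a parent $I'$. Then $\vartheta_I>0$ forces $t_{I'}$ to have mass exactly $1/|I'|$. The support of $t_I$ lies within $6|I|$ of the center of $t_{I'}$, whose half-width is $8|I|$. Hence $\bar h''\ge1/(64|I|^2)$ on the support of $t_I$. This also holds when $|I|=1$. Moreover $|t_I'|\le|I|^{-3}$. At a given point, the sum of these bounds is dominated by the shortest contributing interval, so $|\bar h'''|\le2C(\bar h'')^{3/2}$ almost everywhere with an absolute constant $C$. Thus $(\bar h'')^{-1/2}$ is $C$-Lipschitz. Applying the construction to $h(C\,\cdot)/C^2$ and undoing the scaling makes the constant $1$.
\end{proof}

\subsection{Primal--dual gap functionals}

Let $h:\R^N\to\R$ be differentiable and $\lambda/2$-strongly convex. We use the Fenchel gap and the Jensen gap
\[
F_h(w,u)=h(w)+h^*(u)-\langle w,u\rangle,\qquad
\cJ_h(u,v)=h^*(u)+h^*(v)-2h^*\bigl(\tfrac{u+v}2\bigr).
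\]
At level $\ell$, a bold letter denotes a tuple $\bu=(u_\ell,\dots,u_L)$ with $u_k$ in the range of $Z_k$. It is stored through its at most $d_\ell$ coefficients. The plain letter $u=\sum_ku_k$ denotes the sum, which we call a \emph{field}. Subscripts $k,\ell$ always index bands, and $i$ indexes coordinates.

To solve $\nabla h(z)+M_\ell z=b$ we search for the field $u=\nabla h(z)$. Progress is measured by the \emph{gap functional of $(h,\bb,\lambda)$},
\begin{equation}\label{eq:V}
V(w,\bu)=F_h(w,u)+\frac1{2\lambda}\sum_{k\ge\ell}\|u_k-b_k+K_kw\|^2,\qquad V(\bu)=\min_wV(w,\bu).
\end{equation}
We call the minimizer $w$ the \emph{witness} of $\bu$. It appears only in the analysis.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] $\frac\lambda4\|w-\nabla h^*(u)\|^2\le F_h(w,u)$ and $F_h(w,u+e)\le2F_h(w,u)+2\|e\|^2/\lambda$.
\item[(b)] If $h_c=h+\frac\nu2\|\cdot-c\|^2$, then $F_{h_c}(w,u)=\min_{\bar u}\{F_h(w,\bar u)+\frac1{2\nu}\|u-\bar u-\nu(w-c)\|^2\}$.
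\item[(c)] If $\nabla h(z)+M_\ell z=b$, then $\lambda\|w-z\|^2+\lambda\|\nabla h^*(u)-z\|^2\lesssim V(w,\bu)$.
\item[(d)] $V(\bu)=\max_{\bp}Q(\bp)$, where
$Q(\bp)=h^*(u)-h^*(u+\sum_kK_kp_k)+\sum_k(\langle p_k,u_k-b_k\rangle-\frac\lambda2\|p_k\|^2)$.
Moreover, $Q(\bp)+\cJ_h(u,u+\sum_kK_kp_k)\le2V(\bu)$ for every $\bp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the strong convexity of $h$, the $2/\lambda$-smoothness of $h^*$ and Young's inequality. Part (b) is the formula for the conjugate of a sum. For (c), part (a) gives $F_h(w,b-M_\ell w)\lesssim V(w,\bu)$. By skew-symmetry,
\[
F_h(w,b-M_\ell w)\ge h(w)-h(z)-\langle b-M_\ell w,w-z\rangle=h(w)-h(z)-\langle\nabla h(z),w-z\rangle\ge\tfrac\lambda4\|w-z\|^2 .
\]
The bound on $\nabla h^*(u)-z$ then follows from (a). For (d), write each square in \eqref{eq:V} as a maximum over $p_k$ and exchange minimum and maximum. The last inequality holds because its left side is at most $2Q(\bp/2)$.
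\end{proof}

For positive scales $\alpha\in\R^N$ let $\rho_\alpha(v)=\sum_i\min\{1,\alpha_i^2v_i^2\}$. Suppose that $h$ is separable and that $(h_i^*)''\ge c_0\alpha_i^2$ within distance $c_0/\alpha_i$ of $u_i$, for an absolute $c_0>0$. Then, for all $v$ and $\bar v$,
\begin{equation}\label{eq:jensen}
\rho_\alpha(\bar v)\lesssim\rho_\alpha(v)+\cJ_h(u+v,u+\bar v).
\end{equation}
Indeed, a coordinate with $\alpha_i|v_i|>c_0/2$ contributes a constant to $\rho_\alpha(v)$. For any other coordinate, the Jensen gap is the integral of $(h_i^*)''$ against the distance to the nearer endpoint. It is therefore at least a constant times $\min\{1,\alpha_i^2(\bar v_i-v_i)^2\}$.

\section{The MDSPP Algorithm}\label{sec:alg}

The recursion works with the following class of problems.

\begin{definition}\label{def:inst}
An \emph{instance of level $\ell$} is a triple $(h,\alpha,\bb)$. Here $h(z)=\sum_ih_i(z_i)$ has a Lipschitz gradient and $h_i(0)=h_i'(0)=0$. There are $1$-Lipschitz functions $a_i$ with $W^{-O(1)}\le a_i\le\lambda_\ell^{-1/2}$ such that
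\[
|\log(a_i^2h_i'')|\le\ell B^{-11}\ \text{ a.e.},\qquad|\log(\alpha_i/a_i(0))|\le\ell B^{-11}.
\]
Its gap functional $V$ is that of $(h,\bb,\lambda_\ell)$.
\end{definition}

In particular, $h$ is $\lambda_\ell/2$-strongly convex and $\alpha_i^2\le2/\lambda_\ell$. On $[-\alpha_i/2,\alpha_i/2]$, $h_i''$ is within a constant factor of $\alpha_i^{-2}$, so \eqref{eq:jensen} holds at $u=0$.

A call at level $\ell$ also receives a number $E\ge W^{-5}$, which is a guess for $V(0)$. It uses the parameters
\begin{gather*}
\lambda=\lambda_\ell,\qquad\nu=(B-1)\lambda,\qquad t=1/B,\qquad s_j=1-(1-t)^j,\\
J=\lceil10B\log W\rceil,\qquad\theta=B^{-12},\qquad\eta=E/(B^{20}d_\ell).
\end{gather*}
The call maintains a tuple $\bu$ and a proximal center $c$, and we write $h_c=h+\frac\nu2\|\cdot-c\|^2$. Stage $j$ approximately solves $\nabla h_c(z)+M_\ell z=s_jb$, so the right-hand side is switched on gradually. The vectors of length $N$ below are only defined here. Section~\ref{sec:cost} shows that few of their entries are ever computed.

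\subsection{Sampled responses}

The exact response to the field $u$ is $y^\circ=\nabla h_c^*(u)$. Whenever the call needs a response, it records the current field and sets
\[
\chi_i^2=\alpha_i^2\sum_{u\text{ recorded in this call}}u_i^2,\qquad\Theta=\sum_i\min\{1,\chi_i^2\}.
\]
Coordinate $i$ is \emph{light} if $\chi_i\le\theta$ and \emph{heavy} otherwise. The \emph{response} $y$ and the new scales $\alpha^+$ are defined as follows.
\begin{itemize}
\item If $i$ is light, then $\alpha_i^+=(\alpha_i^{-2}+\nu)^{-1/2}$ and $y_i=(\alpha_i^+)^2(u_i+\nu c_i)$.
\item If $i$ is heavy, then $y_i$ is found by bisection so that $|u_i-h_{c,i}'(y_i)|\le\theta^2$, and $\alpha_i^+=(a_i(y_i)^{-2}+\nu)^{-1/2}$.
\end{itemize}
A \emph{sampled response} $\hat y$ has independent coordinates, with $\hat y_i=y_i/p_i$ with probability $p_i$ and $\hat y_i=0$ otherwise, where
\begin{equation}\label{eq:p}
p_i=\min\{1,\bar p_i\},\qquad\bar p_i=\chi_i^2/\eta+\eta/\theta^2 .
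\end{equation}
Primal and dual coordinates are sampled by the same rule.

We then alter $h_c$ near $\hat y$ so that $\hat y$ becomes the exact response. Define $\tilde h$, up to a constant, by
\begin{equation}\label{eq:bump}
\tilde h_i'(x)=h_{c,i}'(x)+\omega_i\bigl(1-2|x-\hat y_i|/\alpha_i^+\bigr)_+,\qquad\omega_i=u_i-h_{c,i}'(\hat y_i).
\end{equation}
In stage $j$, the \emph{child instance} is $(h^+,\alpha^+,\bb^+)$, where
\begin{equation}\label{eq:child}
h^+(z)=\tilde h(\hat y+z)-\tilde h(\hat y)-\langle u,z\rangle,\qquad b_k^+=s_jb_k-u_k-K_k\hat y\quad(k>\ell).
\end{equation}

\begin{algorithm}[h]
\caption{$\mathrm{MDSPP}(\ell,h,\alpha,\bb,E)$}\label{alg}
\begin{algorithmic}[1]
\STATE If $\ell>L$, return the empty tuple. Otherwise set $\bu=0$ and $c=0$
\FOR{$j=1,\dots,J$}
\STATE $\bu\leftarrow(1-t)\bu$
\FOR{$q=1,\dots,5$}
\STATE Draw a sampled response $\hat y$ to $u$, and set $u_\ell\leftarrow s_jb_\ell-K_\ell\hat y$
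\STATE Draw a sampled response to the new field $u$, and form the child instance \eqref{eq:child}
\STATE $\bv\leftarrow\mathrm{MDSPP}(\ell+1,h^+,\alpha^+,\bb^+,B^{-q}E)$, and set $u_k\leftarrow u_k+v_k$ for $k>\ell$
\ENDFOR
\STATE $c\leftarrow$ the response to $u$
\ENDFOR
\STATE Return $\bu$
\end{algorithmic}
\end{algorithm}

The band $K_\ell$ is weak compared with the proximal term, so line 5 treats it by an explicit step. The stronger bands have lower rank and are left to the child. There are about $B^\ell$ calls at level $\ell$. Each will cost about $d_\ell^2$, so each level costs about $W$.

\begin{lemma}\label{lem:resp}
Conditionally on the past, the following hold.
\begin{enumerate}
\item[(a)] $|y_i-y_i^\circ|\lesssim B^{-11}\alpha_i^+\min\{1,\chi_i\}$. In particular, $B\lambda\|y-y^\circ\|^2\lesssim B^{-22}\Theta$.
\item[(b)] The variables $\hat y_i-y_i$ are independent and centered, with $|\hat y_i-y_i|\le\theta\alpha_i/2$ and variance at most $\eta\alpha_i^2$. Heavy coordinates have $p_i=1$.
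\item[(c)] The child is an instance of level $\ell+1$, and $\alpha_i^+|\omega_i|\le5\sqrt B\,\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A light coordinate has been light throughout the call, and $y_i$ is a convex combination of $\alpha_i^2u_i$ and $c_i$. By induction, $|y_i|\le\alpha_i\chi_i\le\theta\alpha_i$. On $[-\theta\alpha_i,\theta\alpha_i]$ we have $|\alpha_i^2h_i''-1|\lesssim B^{-11}$. Therefore
\[
\alpha_i^+|u_i-h_{c,i}'(y_i)|=\alpha_i^+|\alpha_i^{-2}y_i-h_i'(y_i)|\lesssim B^{-11}\chi_i .
\]
For a heavy coordinate the left side is at most $\theta^2\le B^{-11}\min\{1,\chi_i\}$. The function $(a_i^{-2}+\nu)^{-1/2}$ is $1$-Lipschitz. So in both cases $h_{c,i}''$ is within a constant factor of $(\alpha_i^+)^{-2}$ up to distance $\alpha_i^+/2$ from $y_i$. This proves (a).

By \eqref{eq:p}, $\bar p_i\ge2\chi_i/\theta$. Thus $p_i<1$ implies that $i$ is light, that $|y_i|/p_i\le\theta\alpha_i/2$, and that $y_i^2/p_i\le\eta\alpha_i^2$. This proves (b).

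For (c), take $a_i^+(x)=(a_i(\hat y_i+x)^{-2}+\nu)^{-1/2}\le\lambda_{\ell+1}^{-1/2}$. A heavy coordinate has $\alpha_i^+=a_i^+(0)$ and $|\omega_i|\le\theta^2$. A light one has $|\hat y_i|\le\theta\alpha_i$, so $|\log(\alpha_i^+/a_i^+(0))|\le\ell B^{-11}+3\theta$. It also has $\alpha_i/\alpha_i^+\le\sqrt{2B}$, and hence
\[
\alpha_i^+|\omega_i|\le(|y_i|+2|\hat y_i|)/\alpha_i^+\le5\sqrt B\,\theta .
\]
The correction \eqref{eq:bump} thus changes the second derivative by a relative amount $O(\sqrt B\,\theta)=o(B^{-11})$. Finally, $\nabla h^+(0)=0$ by the choice of $\omega$.
\end{proof}

\subsection{A one-step estimate}

The child should minimize
\[
P(\bv)=\min_w\Bigl\{F_{h_c}(w,u+v)+\frac1{2B\lambda}\sum_{k>\ell}\|u_k+v_k-s_jb_k+K_kw\|^2\Bigr\},
\]
which is a gap functional at level $\ell+1$ for the function $h_c-\langle u,\cdot\rangle$. The gap functional $V^+$ of the child is the same expression with $\tilde h$ in place of $h_c$. The sampling error may be large in norm, but the next lemma shows that these two functionals are interchangeable.

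\begin{lemma}\label{lem:transfer}
There is a random variable $Y\ge0$, with conditional expectation $\lesssim B^{-8}E+B^{-11}\Theta$ given the past, such that simultaneously for all $\bv$,
\[
\max\{V^+(\bv)-2P(\bv),\ P(\bv)-2V^+(\bv)\}\lesssim B^{-11}\rho_{\alpha^+}(v)+Y .
\]
\end{lemma}

\begin{proof}
Let $\psi_i(x)=(\tilde h_i^*-h_{c,i}^*)(u_i+x/\alpha_i^+)$, with the constant in $\tilde h_i$ chosen so that $\psi_i(0)=0$. Then $\psi_i'(0)=(\hat y_i-y_i^\circ)/\alpha_i^+$.

The derivatives $\tilde h_i'$ and $h_{c,i}'$ agree outside the interval of radius $\alpha_i^+/2$ about $\hat y_i$, and they map this interval onto the same set. Hence $\psi_i'$ vanishes outside an interval $[-C,C]$. On the common image, their inverses differ by $\lesssim B^{-11}\alpha_i^+$ by Lemma~\ref{lem:resp}(c). Both second derivatives equal $a_i^{-2}+\nu$ up to a relative error $\lesssim B^{-11}$. It follows that $|\psi_i'|,|\psi_i''|\lesssim B^{-11}$, and so
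\begin{equation}\label{eq:psi}
\bigl|\psi_i(x)-\psi_i'(0)\,x\,\mathbf 1_{|x|\le1}\bigr|\lesssim B^{-11}\min\{1,x^2\}.
\end{equation}

Put $\zeta_i=(\hat y_i-y_i)/\alpha_i^+$. By Lemma~\ref{lem:resp}(b), $\zeta_i^2\le B^{-23}$ and $\Ex\zeta_i^2\le2B\eta$. Let $\mathcal X$ be the space of vectors $(\alpha_i^+v_i)_i$, where $v$ ranges over the fields of level $\ell+1$. It is fixed before the sample is drawn and has dimension at most $d_\ell$. For $I\subseteq[N]$, let $\Pi_I$ be the orthogonal projection onto the space obtained from $\mathcal X$ by zeroing the coordinates in $I$. Then $\Ex\|\Pi_I\zeta\|^2\le2B\eta d_\ell=2B^{-19}E$.

A convex $1$-Lipschitz function of independent variables, each with values in an interval of length one, exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$ \cite[Theorem 6.10]{blm}. Therefore
\[
\mathbb P\bigl(\|\Pi_I\zeta\|>(2B^{-19}E)^{1/2}+\tau\bigr)\le\exp(-B^{23}\tau^2/8).
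\]
Let $Y_0=\max_I(\|\Pi_I\zeta\|^2-B^{-22}|I|)\ge0$. Using the second moment for $I=\emptyset$ and integrating the tail for $I\ne\emptyset$, we get
\[
\Ex Y_0\le6B^{-19}E+\sum_{k\ge1}N^ke^{-Bk/16}\lesssim B^{-19}E .
\]

Take a field $v$ of level $\ell+1$. Put $x_i=\alpha_i^+v_i$, $\rho=\rho_{\alpha^+}(v)$ and $I=\{i:|x_i|>1\}$. Since $|I|\le\rho$,
\[
\Bigl|\sum_{i\notin I}\zeta_ix_i\Bigr|\le\|\Pi_I\zeta\|\sqrt\rho\le\sqrt{(Y_0+B^{-22}\rho)\rho}\le B^{11}Y_0+2B^{-11}\rho .
\]
By Lemma~\ref{lem:resp}(a), replacing $\zeta_i$ by $\psi_i'(0)$ changes this sum by $\lesssim B^{-11}(\Theta+\rho)$. With $Y=B^{11}Y_0+B^{-11}\Theta$, inequality \eqref{eq:psi} now gives
\begin{equation}\label{eq:unif}
\Bigl|\sum_i\psi_i(\alpha_i^+v_i)\Bigr|\lesssim B^{-11}\rho_{\alpha^+}(v)+Y\qquad\text{for all fields $v$ of level $\ell+1$}.
\end{equation}

Let $Q$ and $\tilde Q$ be the functions of Lemma~\ref{lem:gap}(d) for $P(\bv)$ and $V^+(\bv)$. They differ only through the values of the conjugates at $u+v$ and $u+\bar v$, where $\bar v=v+\sum_{k>\ell}K_kp_k$. Inequality \eqref{eq:jensen} holds at $u$ with scales $\alpha^+$, for both $h_c$ and $\tilde h$. Together with \eqref{eq:unif} it yields
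\[
|\tilde Q(\bp)-Q(\bp)|\lesssim B^{-11}\rho_{\alpha^+}(v)+Y+B^{-11}\cJ(u+v,u+\bar v),
\]
where $\cJ$ may be the Jensen gap of either function. For large $W$ the total coefficient of $\cJ$ is at most one. The last inequality of Lemma~\ref{lem:gap}(d) absorbs this term, and maximizing over $\bp$ proves both bounds.
\end{proof}

\section{General Convex Convergence}\label{sec:convex}

We first study the stages without errors. We then bound the error and the cost of a call, and finally derive the rate.

\subsection{The reference path}

Fix an instance of level $\ell$. Let $\xi^0=0$ and define $\xi^j$ by
\begin{equation}\label{eq:path}
\nabla h(\xi^j)+\nu(\xi^j-\xi^{j-1})+M_\ell\xi^j=s_jb .
\end{equation}
Let $V_j$ be the gap functional of $(h_{\xi^{j-1}},s_j\bb,B\lambda)$, over the bands $k\ge\ell$. The key fact is that every stage starts with only about a $1/B$ fraction of the initial gap.

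\begin{lemma}\label{lem:split}
Let $\Delta=V(0)$. Then $V_1(0)\lesssim\Delta/B$, and for every $\bu$,
\begin{align}
V_{j+1}((1-t)\bu)&\lesssim\Delta/B+V_j(\bu)&&(1\le j<J),\label{eq:s1}\\
\cJ_h(0,u)&\lesssim\Delta+BV_j(\bu)&&(1\le j\le J),\label{eq:s2}\\
V(\bu)&\lesssim\Delta/B^2+BV_J(\bu).\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Both $h$ and $h^*$ are nonnegative and vanish at $0$. Let $r$ be the witness for $V(0)$, and put $e=b-M_\ell r$ and $R=\sqrt{\Delta/\lambda}$. Then $h(r)\le\Delta$, $\|r\|\le2R$ and $\|e\|\lesssim\lambda R$. The candidate $w=tr$ shows that $V_1(0)\lesssim\Delta/B$.

We first bound the path. Put $\dot\xi^j=\xi^j-\xi^{j-1}$, $\dot\xi^0=0$ and $\bar\xi^j=\xi^j-s_jr$. Equation \eqref{eq:path} reads $\nabla h(\xi^j)+\nu\dot\xi^j+M_\ell\bar\xi^j=s_je$. Take the inner product with $\bar\xi^j$. Strong convexity, $h(s_jr)\le\Delta$ and $\nu(s_j-s_{j-1})\le\lambda$ give
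\[
\tfrac\nu2(\|\bar\xi^j\|^2-\|\bar\xi^{j-1}\|^2)\le\Delta+(\|e\|+\lambda\|r\|)\|\bar\xi^j\|-\tfrac\lambda4\|\bar\xi^j\|^2\lesssim\Delta .
\]
Since $J\lesssim B$, we get $\|\bar\xi^j\|,\|\xi^j\|\lesssim R$.

Next let $D=\max_{j\le J}\|\dot\xi^j\|$ and $\pi_j=(1-s_j)\langle b,\xi^j\rangle$. By \eqref{eq:path} and skew-symmetry,
\[
\pi_j=\langle e,\bar\xi^j\rangle+\langle r-\xi^j,\nabla h(\xi^j)+\nu\dot\xi^j\rangle\lesssim\Delta+\nu RD,
\]
where we used $\langle r-\xi^j,\nabla h(\xi^j)\rangle\le h(r)$. Subtract consecutive equations \eqref{eq:path} and take the inner product with $\dot\xi^j$. This gives
\begin{equation}\label{eq:vel}
\nu\langle\dot\xi^j-\dot\xi^{j-1},\dot\xi^j\rangle+\tfrac\lambda2\|\dot\xi^j\|^2\le t(1-t)^{j-1}\langle b,\dot\xi^j\rangle=t(\pi_j-\pi_{j-1})+\frac{t^2}{1-t}\pi_j .
\end{equation}
Summation gives $\nu D^2\lesssim t(\Delta+\nu RD)$. Hence
\begin{equation}\label{eq:slow}
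\|\dot\xi^j\|\lesssim tR,\qquad\|\xi^j\|\lesssim jtR\lesssim s_jR .
\end{equation}
Inequality \eqref{eq:vel} also gives $\|\dot\xi^j\|\le(1-t/2)\|\dot\xi^{j-1}\|+t(1-t)^{j-1}\|b\|/\nu$. Since $\|b_k\|\lesssim W\lambda R$, the choice of $J$ yields
\begin{equation}\label{eq:end}
\nu\|\dot\xi^J\|+(1-s_J)\sum_k\|b_k\|\lesssim W^{-4}\lambda R .
\end{equation}

Now let $\delta=V_j(\bu)$, with witness $w$, and put $\bar\Delta=\Delta+B\delta$ and $\bar R=\sqrt{\bar\Delta/\lambda}$. Lemma~\ref{lem:gap}(c) gives $\|w-\xi^j\|^2\lesssim\delta/(B\lambda)\le t^2\bar R^2$. Lemma~\ref{lem:gap}(b) then provides $\bar u$ with
\begin{equation}\label{eq:ubar}
F_h(w,\bar u)\le\delta,\qquad\|u-\bar u\|\lesssim\sqrt{B\lambda\delta}+\nu\|\dot\xi^j\|\lesssim\lambda\bar R .
\end{equation}
For $j=J$, inequalities \eqref{eq:end} and \eqref{eq:ubar} and Lemma~\ref{lem:gap}(a) give $V(w,\bu)\lesssim B\delta+W^{-8}\Delta$. This proves \eqref{eq:s3}.

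For general $j$, the squares in $V_j(w,\bu)$ and \eqref{eq:ubar} show that $\bar u=-M_\ell(w-s_jr)+\bar e$ with $\|\bar e\|\lesssim\lambda\bar R$. By \eqref{eq:slow} and $s_j\ge t$, we have $\|w-s_jr\|\lesssim s_j\bar R$. Also $-\langle w,\bar u\rangle\le F_h(w,\bar u)\le\delta$. Therefore
\begin{equation}\label{eq:key}
\langle w-r,\bar u\rangle=\frac{\langle w-s_jr,\bar e\rangle-(1-s_j)\langle w,\bar u\rangle}{s_j}\lesssim\bar\Delta .
\end{equation}
It follows that $F_h(r,\bar u)=F_h(w,\bar u)+h(r)-h(w)+\langle w-r,\bar u\rangle\lesssim\bar\Delta$. By \eqref{eq:ubar}, also $F_h(r,u)\lesssim\bar\Delta$. The Fenchel--Young inequality at $u/2$ gives $\cJ_h(0,u)\le F_h(r,0)+F_h(r,u)$, and \eqref{eq:s2} follows.

For \eqref{eq:s1} take the candidate $\bar w=(1-t)w+tr$. Convexity of $h$ and $h^*$, together with \eqref{eq:key}, gives
\[
F_h(\bar w,(1-t)\bar u)\le(1-t)F_h(w,\bar u)+th(r)+t(1-t)\langle w-r,\bar u\rangle\lesssim t\bar\Delta .
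\]
Since $\|\bar w-\xi^j\|\lesssim t\bar R$, Lemma~\ref{lem:gap}(b) and \eqref{eq:ubar} yield $F_{h_{\xi^j}}(\bar w,(1-t)u)\lesssim t\bar\Delta$. Finally, $s_{j+1}=(1-t)s_j+t$, so
\[
(1-t)u_k-s_{j+1}b_k+K_k\bar w=(1-t)(u_k-s_jb_k+K_kw)+t(K_kr-b_k).
\]
These terms also contribute $\lesssim t\bar\Delta=\Delta/B+\delta$.
\end{proof}

\subsection{A one-call bound}

\begin{proposition}\label{prop:call}
Consider a call on an instance of level $\ell$ with $E\ge B^{-5\ell}$, and let $\bar E=V(0)+E$. Conditionally on the input, the output $\bu$ and the final value of $\Theta$ satisfy
\[
\Ex V(\bu)\le\bar E/B,\qquad\Ex\rho_\alpha(u)\le\Ex\Theta\le B^2\bar E .
\]
Each child created in a round $q$ satisfies $\Ex V^+(0)\lesssim B^{-q}\bar E$.
\end{proposition}

\begin{proof}
We use downward induction on $\ell$. At level $L+1$ all the quantities to be bounded vanish. For $\ell\le L$, let $c^j$ be the center after stage $j$, and let $U_j$ be the gap functional of $(h_{c^{j-1}},s_j\bb,B\lambda)$. A change of center adds an affine function to $h_c$. So by Lemma~\ref{lem:gap}(a),
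\begin{equation}\label{eq:UV}
\max\{U_j-2V_j,\ V_j-2U_j\}\le2\nu\|c^{j-1}-\xi^{j-1}\|^2 .
\end{equation}
We prove two statements by induction along the execution of the call.
\begin{enumerate}
\item[(I)] At the end of stage $j$, $\Ex U_j(\bu)\le B^{-5}\bar E$.
\item[(II)] Every recorded field satisfies $\Ex\cJ_h(0,u)\le B^{1/2}\bar E$.
\end{enumerate}
These statements have no hidden factors, so no such factors accumulate over the stages. At most $11J$ fields are recorded. Thus (II) and \eqref{eq:jensen} give $\Ex\Theta\le B^2\bar E$ for the fields recorded so far. Every variable $Y$ from Lemma~\ref{lem:transfer} then has $\Ex Y\lesssim B^{-8}\bar E$.

\emph{Start of a stage.} The exact solution of a stage is a nonexpansive function of its center. By Lemma~\ref{lem:gap}(c), Lemma~\ref{lem:resp}(a) and (I), the center produced by a completed stage has mean squared distance $\lesssim B^{-5}\bar E/\nu$ from that solution. Minkowski's inequality over at most $J$ stages gives
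\begin{equation}\label{eq:center}
\nu\,\Ex\|c^{j-1}-\xi^{j-1}\|^2\lesssim B^{-3}\bar E .
\end{equation}
By (I), \eqref{eq:UV} and Lemma~\ref{lem:split}, we have $\Ex U_j(\bu)\lesssim\bar E/B$ after line 3. By \eqref{eq:UV} and \eqref{eq:s2}, any field with $\Ex U_j(\bu)\lesssim\bar E/B$ satisfies (II). Below, this bound is established for each field before its response is used.

\emph{One round.} Suppose that $\Ex U_j(\bu)\lesssim\delta:=B^{-q}\bar E$ at the start of round $q$. Let $w$ be the witness and let $\hat y$ be the sample in line 5. Since $\|K_\ell\|_F^2\lesssim d_\ell\lambda^2$, Lemmas~\ref{lem:gap}(a) and \ref{lem:resp} give
\begin{equation}\label{eq:band}
\Ex\|K_\ell(w-\hat y)\|^2\lesssim\lambda^2\,\Ex\|w-y\|^2+\lambda d_\ell\eta\lesssim\lambda\delta/B .
\end{equation}
Line 5 changes $u_\ell$ by $K_\ell(w-\hat y)-(u_\ell-s_jb_\ell+K_\ell w)$. By Lemma~\ref{lem:gap}(a), we still have $\Ex U_j(w,\bu)\lesssim\delta$ afterwards. Hence $\Ex P(0)\lesssim\delta$, and Lemma~\ref{lem:transfer} gives $\Ex V^+(0)\lesssim\delta$.

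By the induction on $\ell$, the child returns $\bv$ with $\Ex V^+(\bv)\lesssim\delta/B$ and $\Ex\rho_{\alpha^+}(v)\lesssim B^2\delta$. Lemma~\ref{lem:transfer} holds for all $\bv$ at once, so
\[
\Ex P(\bv)\lesssim\delta/B+B^{-8}\bar E\lesssim\delta/B .
\]
Let $w^+$ be the witness for $P(\bv)$. Lemma~\ref{lem:gap}(c), applied to $P$ at $(w,0)$ and at $(w^+,\bv)$, gives $B\lambda\,\Ex\|w^+-w\|^2\lesssim\delta$. After line 7,
\[
U_j(\bu)\le P(\bv)+\frac1{2B\lambda}\|K_\ell(w^+-\hat y)\|^2 .
\]
By \eqref{eq:band}, the right side has expectation $\lesssim\delta/B$. After five rounds $\Ex U_j(\bu)\lesssim B^{-6}\bar E$, which implies (I).

\emph{Output.} By (I), \eqref{eq:UV} and \eqref{eq:center}, $\Ex V_J(\bu)\lesssim B^{-3}\bar E$. Then \eqref{eq:s3} gives $\Ex V(\bu)\lesssim B^{-2}\bar E$, which implies the first claim. The output field is recorded in line 9, so $\rho_\alpha(u)\le\Theta$.
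\end{proof}

\subsection{The cost of the recursion}\label{sec:cost}

\begin{proposition}\label{prop:cost}
Consider a call at level $0$ with $E=NB$, on a random instance with $\Ex V(0)\lesssim E$. Suppose that each $h_i'$ and $a_i$ can be evaluated in $\lesssim1$ operations. There is an implementation that can be coupled with Algorithm~\ref{alg} so that, with probability $1-O(1/B)$, it returns the same output after $B^{O(1)}W$ operations, including $B^{O(1)}N$ such evaluations.
\end{proposition}

\begin{proof}
There are $(5J)^\ell\lesssim B^\ell$ calls at level $\ell$, each with $E\le NB^{1-\ell}$. By Proposition~\ref{prop:call} and induction over the $L+1$ levels, each call has $\Ex V(0)\lesssim E$ and hence $\Ex\Theta\lesssim B^2E$. Since $N^2\le W$ and $\eta\le1$,
\begin{equation}\label{eq:counts}
\Ex\sum_ip_i\le\frac{\Ex\Theta}\eta+\frac{N\eta}{\theta^2}\le B^{O(1)}d_\ell,\qquad
\Ex\,\#\{\text{heavy }i\}\le\frac{\Ex\Theta}{\theta^2}\le B^{O(1)}\frac N{B^\ell}.
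\end{equation}
We show that a call costs $B^{O(1)}W/B^\ell$ in expectation, excluding its children and two unlikely events. The call stores only the coefficients of $\bb$, of $\bu$ and of its recorded fields, together with its current sample.

\emph{Sampled coordinates.} One entry of a recorded field costs $O(d_\ell)$. So $\chi_i$ costs $\lesssim Bd_\ell$. For a light coordinate, so do $c_i$ and $y_i$, by replaying the linear formula from the start of the call. Given the sample, the coefficients $C_kZ_k^\top\hat y$ for all $k\ge\ell$ cost $O(d_\ell)$ per sampled coordinate, plus $B^{O(1)}d_\ell^2$. By \eqref{eq:counts} this is within the budget.

\emph{Heavy coordinates.} These belong to every sample, so they are detected. The functions $h_i'$ and $a_i$ are determined by those of level $0$ and by the numbers $c_i,u_i,\hat y_i,\omega_i,\alpha_i^+$ of each ancestor call. We compute these numbers from level $0$ downwards, replaying the responses of coordinate $i$ in each ancestor and then in the present call. This takes $\lesssim Bd_0$ operations and $\lesssim B$ bisections per response.

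Each $h^*$ is $W^{-O(1)}$-strongly convex. By statement (II) and Markov's inequality, all recorded fields in all calls are therefore bounded by $W^{O(1)}$ with probability at least $1-1/W$. The same then holds for all centers and responses, and each bisection takes $O(\log W)$ steps. By \eqref{eq:counts} and $Nd_0\le BW$, heavy coordinates cost $B^{O(1)}W/B^\ell$ operations and $B^{O(1)}N/B^\ell$ evaluations per call.

\emph{Drawing a sample.} We adapt the sketching technique of \cite{blss,bllsssw}. For each level keep the scales $\alpha_i$ and a balanced binary tree on $[N]$. A node $I$ stores $\sum_{i\in I}\alpha_i\,\mathsf g_i\,(Z_\ell,\dots,Z_L)_{i,:}$, where the $\mathsf g_i$ are independent Gaussian column vectors of length $O(\log^3W)$. In $\lesssim Bd_\ell$ operations this gives a Johnson--Lindenstrauss estimate of $\bar p(I)=\sum_{i\in I}\bar p_i$. For data independent of the $\mathsf g_i$, its relative error is at most $1/\log W$ except with probability $W^{-10}$.

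Initializing the trees costs $\lesssim Nd_0$. Before a child is called, we reset the scale of each heavy coordinate in the tree of each level $k>\ell$ to $((\alpha_i^+)^{-2}+\lambda_k-\lambda_{\ell+1})^{-1/2}$. We undo this when the child returns. The cost is $\lesssim d_\ell$ per heavy coordinate. Light coordinates need no update, provided that the tree of level $k$ is initialized with $(\alpha_i^{-2}+\lambda_k-1)^{-1/2}$, using the scales of level $0$.

Suppose that all estimates are accurate. Starting from the root, expand every node whose estimate is at least $1/4$. This visits $\lesssim1+\sum_ip_i$ nodes. At a leaf reached in this way, compute $p_i$ and toss its coin. Any other stopping node $I$ has $\bar p(I)\le1/2$. From it launch a Poisson number of random descents, with mean a large constant times the estimate. Each descent chooses children in proportion to their estimates. The numbers of arrivals at the leaves are then independent Poisson variables with means $\hat p_i\ge2p_i$, and $\hat p_i$ is known upon arrival. Accept each arrival with probability $-\log(1-p_i)/\hat p_i$. Each $i$ is accepted at least once with probability exactly $p_i$, independently of the others. The expected cost is $\lesssim Bd_\ell(1+\sum_ip_i)$, which is within the budget.

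It remains to deal with adaptivity. Algorithm~\ref{alg}, run with exact sampling, does not involve the $\mathsf g_i$. By a union bound, all estimates along its run are accurate with probability at least $1-1/W$. Given the $\mathsf g_i$ and the past, the implementation draws from the exact distribution whenever the current estimates are accurate. The two runs can therefore be coupled to agree on this event. Summing the expected costs and applying Markov's inequality with a factor $B$ completes the proof.
\end{proof}

\subsection{The dimension-free rate}\label{sec:rate}

We now return to the original problem. The following theorem is the central result of the paper.

\begin{theorem}\label{thm:resolvent}
Suppose Assumption~\ref{ass:basic} holds, and fix $\gamma>0$. Given $z^0\in\R^N$, $\mu>0$ and $\delta\in(0,\frac12)$, let
\[
z^\mu=(I+T/\mu)^{-1}z^0,\qquad W=N^2+\Sigma/\mu .
\]
There is a randomized algorithm that returns $\hat z$ with $\|\hat z-z^\mu\|\le W^{-4}\|z^0-z^\mu\|$, with probability at least $1-\delta$. It uses $\mathcal O_\gamma(W^{1+\gamma}\log(1/\delta))$ operations, of which $\mathcal O_\gamma(NW^\gamma\log(1/\delta))$ are oracle calls.
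\end{theorem}

\begin{proof}
Choose $L$ so large that the factors $B^{O(1)}$ above are at most $W^{\gamma/2}$. By enlarging $\Sigma$, we may assume that $W$ is large in terms of $L$. Divide $\Phi$ by $\mu$ and translate by $z^0$, which adds a linear term to $\varphi$. We may then assume $\mu=1$ and $z^0=0$. Put $D=\|z^\mu\|$ and construct the bands of Lemma~\ref{lem:bands}.

Let $\varphi_\tau$ be the Moreau envelope with $\tau=W^{-9}$, and let $h=\varphi_\tau+\frac12\|\cdot\|^2$. Each of $h_i$, $h_i'$ and $(h_i^*)'$ is evaluated by one oracle call, and $1\le h_i''\le1+W^9$. Let $z^\tau$ solve $\nabla h(z)+Mz=0$. The vector $v=-(I+M)z^\mu$ lies in $\partial\varphi(z^\mu)$, so $\nabla\varphi_\tau(z^\mu+\tau v)=v$. At $z^\mu+\tau v$, the $1$-strongly monotone map $\nabla h+M$ thus equals $\tau(I+M)v$. Since $\|M\|\le W$, we obtain $\|z^\tau-z^\mu\|\le W^{-6}D$.

Let $V^h$ be the gap functional of $(h,0,1)$ at level $0$, and let $\Delta_0=\|\nabla h(0)\|^2$. Then
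\[
V^h(0)\le F_h(0,0)\le\Delta_0\le W^{20}D^2 .
\]
If $\Delta_0=0$, return $0$. Otherwise start from $\bu=0$ and perform $\lceil32\log_2W\rceil$ phases. Each phase turns a bound $\Ex V^h(\bu)\le\Delta$ into $\Ex V^h(\bu)\le\Delta/2$, as follows.

Replacing $h$ by $h(s\,\cdot)/s^2$ and $\bu$ by $\bu/s$ divides $V^h$ by $s^2$ and preserves $M$ and the bounds on $h_i''$. So we may assume $\Delta=NB$. Apply Lemma~\ref{lem:smooth} to each $h_i$. This changes $V^h$ by $\lesssim N$. Find $y$ with $|\bar h_i'(y_i)-u_i|\le1$ by bisection. The data
\[
z\mapsto\bar h(y+z)-\bar h(y)-\langle\nabla\bar h(y),z\rangle,\qquad
a_i=\bar h_i''(y_i+\cdot)^{-1/2},\qquad\alpha_i=a_i(0),\qquad b_k=-u_k-K_ky
\]
form an instance of level $0$. By Lemma~\ref{lem:gap}(a), its gap functional satisfies
\[
V(\bv)\lesssim V^h(\bu+\bv)+N,\qquad V^h(\bu+\bv)\lesssim V(\bv)+N .
\]
Run Algorithm~\ref{alg} with $E=NB$ and add its output to $\bu$. Proposition~\ref{prop:call} gives $\Ex V^h(\bu)\lesssim N=\Delta/B$, and hence $\Ex V^h(\bu)\le\Delta/2$.

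By Lemma~\ref{lem:gap}(c) and $\|z^\tau\|^2\le\Delta_0$, the rescaled field has second moment $W^{O(1)}$ in every phase. The bisections for $y$ thus take $O(\log W)$ steps, except with probability $1/W$. After the last phase return $\nabla h^*(u)$. By Lemma~\ref{lem:gap}(c), its mean squared distance to $z^\mu$ is $\lesssim W^{-12}D^2$.

Abort the run if it exceeds the cost bounds of Proposition~\ref{prop:cost} or of the bisections. By a union bound over the phases, a run returns a point within $W^{-5}D$ of $z^\mu$ with probability at least $0.9$. The coordinatewise median of $O(\log(1/\delta))$ independent runs is then within $\sqrt N\,W^{-5}D\le W^{-4}D$ of $z^\mu$, with probability at least $1-\delta$.
\end{proof}

One more proximal step converts $\hat z$ into a point with a small residual. Define
\begin{equation}\label{eq:zbar}
\bar z=\prox_{\varphi/\mu}(z^0-M\hat z/\mu),\qquad e=M(\bar z-\hat z).
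\end{equation}
The same formula with $z^\mu$ in place of $\hat z$ returns $z^\mu$. On the event of Theorem~\ref{thm:resolvent} we thus have $\|\bar z-z^\mu\|\le W^{-3}\|z^0-z^\mu\|$. Since $W\ge4$, it follows that
\begin{equation}\label{eq:cert}
\mu(z^0-\bar z)+e\in T\bar z,\qquad\|e\|\le\tfrac\mu2\|z^0-\bar z\|,\qquad\|z^0-\bar z\|\le\tfrac43\|z^0-z^\mu\| .
\end{equation}

\begin{theorem}\label{thm:gap}
Suppose Assumption~\ref{ass:basic} holds. Fix $\gamma>0$, and let $\mathcal B=\{(x,y):\|x-x^0\|\le D_x,\ \|y-y^0\|\le D_y\}$ with $D_x,D_y>0$. For $\varepsilon>0$ and $\delta\in(0,\frac12)$, one can compute in
\[
\mathcal O_\gamma\Bigl(\bigl(N^2+\Sigma D_xD_y/\varepsilon\bigr)^{1+\gamma}\log(1/\delta)\Bigr)
\]
operations a point $\bar z\in\operatorname{dom}\varphi$ such that $\sup_{z\in\mathcal B}H(\bar z,z)\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
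Scale $x$ and $y$ by reciprocal factors so that both radii equal $\sqrt{D_xD_y}$. This leaves $A$ unchanged. Compute \eqref{eq:zbar} with $\mu=\varepsilon/(3D_xD_y)$, and put $a=\|z^0-\bar z\|$. For $z\in\mathcal B$, \eqref{eq:H} and \eqref{eq:cert} give
\[
H(\bar z,z)\le-\tfrac\mu2a^2+\tfrac{3\mu}2a\|z-z^0\|\le\tfrac{9\mu}8\|z-z^0\|^2\le\tfrac{9\mu}4D_xD_y\le\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}
Let $A$ be dense and square with $\sigma_i(A)=i^{-2}$, so that $\|A\|_{1/2}=O(\log^2N)$. The running time is then almost linear in the size of $A$ for all $D_xD_y/\varepsilon\le N^2$. The Frobenius-norm bound in the introduction gives this only up to $D_xD_y/\varepsilon\approx\sqrt N$.
\end{remark}

\section{Linear Convergence under Smoothed Quadratic Growth}\label{sec:linear}

\subsection{Smoothed quadratic growth}

We use the smoothed gap $G_\beta(\bar z,\dot z)=\sup_z\{H(\bar z,z)-\frac\beta2\|z-\dot z\|^2\}$ and the growth condition of Fercoq \cite{fercoq}. The diagonally weighted norm used in \cite{xl} reduces to the Euclidean one by scaling the rows and columns of $A$.

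\begin{assumption}\label{ass:qg}
The set $\mathcal Z^\star$ is nonempty. There are known $\beta,\zeta>0$ such that $G_\beta(\bar z,z^\star)\ge\zeta\,\dist(\bar z,\mathcal Z^\star)^2$ for all $z^\star\in\mathcal Z^\star$ and all $\bar z$ with $\|\bar z-z^0\|\le3\,\dist(z^0,\mathcal Z^\star)$.
\end{assumption}

This is a condition on the problem and the starting point only. It places no requirement on the random iterates.

\subsection{Linear convergence of the restarted method}

Set $\varrho=1/\zeta+1/\sqrt{\beta\zeta}$ and $\mu=1/(4\varrho)$. For $k=0,\dots,K-1$, let $z^{k+1}$ be the point \eqref{eq:zbar} computed from $z^k$, with failure probability $\delta/K$. This is an inexact proximal point method in the sense of Rockafellar \cite{rock}.

\begin{theorem}\label{thm:linear}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:qg} hold, and fix $\gamma>0$. With probability at least $1-\delta$,
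\[
\dist(z^k,\mathcal Z^\star)\le2^{-k}\dist(z^0,\mathcal Z^\star)\qquad(0\le k\le K).
\]
The total cost is $\mathcal O_\gamma\bigl((N^2+\varrho\Sigma)^{1+\gamma}K\log(K/\delta)\bigr)$ operations.
\end{theorem}

\begin{proof}
Let $\bar z$ lie in the ball of Assumption~\ref{ass:qg}, let $v\in T\bar z$, and let $z^\star$ be the projection of $\bar z$ onto $\mathcal Z^\star$. By \eqref{eq:H},
\[
\zeta\|\bar z-z^\star\|^2\le G_\beta(\bar z,z^\star)\le\|v\|\,\|\bar z-z^\star\|+\|v\|^2/(2\beta).
\]
This gives the error bound
\begin{equation}\label{eq:eb}
\dist(\bar z,\mathcal Z^\star)\le\varrho\|v\| ;
\end{equation}
see \cite{dly} for related equivalences. Suppose that \eqref{eq:cert} holds at all $K$ steps, and that the claim holds up to index $k$. An exact proximal step is no longer than the distance to $\mathcal Z^\star$. Hence
\[
\|z^{k+1}-z^0\|\le\tfrac43\sum_{j\le k}\dist(z^j,\mathcal Z^\star)\le3\,\dist(z^0,\mathcal Z^\star),
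\]
and \eqref{eq:eb} applies at $z^{k+1}$. By \eqref{eq:cert}, some $v\in Tz^{k+1}$ has $\|v\|\le2\mu\,\dist(z^k,\mathcal Z^\star)$. Since $2\mu\varrho=\frac12$, the induction is complete. The cost follows from Theorem~\ref{thm:resolvent}.
\end{proof}

\begin{remark}
Only the error bound \eqref{eq:eb} is used. If all $g_j$ are $\mu_g$-strongly convex and all $f_i^*$ are $\mu_f$-strongly convex, it holds with $\varrho=(\mu_g\mu_f)^{-1/2}$ after a reciprocal scaling of $x$ and $y$. For a nonsingular system $Ax=b$ it holds with $\varrho=1/\sigma_{\min}(A)$, and we recover the Schatten-$1/2$ bound of \cite{ds} up to the exponent $\gamma$.
\end{remark}

\begin{remark}
Suppose that the same bound held with $\|A\|_{1/2}$ replaced by a Schatten-$p$ quasi-norm for some $p>1/2$. Then every dense linear system with condition number at most $N^{2-1/p}$ could be solved in $N^{2+o(1)}$ operations, which is polynomially faster than conjugate gradients. We know of no such algorithm.
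\end{remark}

\section{Conclusion}

Separability on both sides allows a saddle-point problem to be solved with an operation count in which the dimension and the accuracy appear additively. Arbitrary univariate convex terms then cost essentially no more than the best known bound for linear systems in terms of $\|A\|_{1/2}$. The result is asymptotic: it assumes exact arithmetic, its constants are large, and we make no claim about practical speed. The additive term $N^2$ is the input size only for dense matrices with comparable dimensions. It remains open to replace it by the number of nonzero entries, and to treat blocks of large dimension.

\end{document}
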